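# A Short Proof of Strong Convergence for Extragradient Methods with Non-Convex Combination in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhang, Ping, Cho and Guo proved that, with suitable parameters, two extragradient methods converge strongly to the minimum-norm solution of a solvable equilibrium problem. Their bifunction is pseudomonotone, of Lipschitz type, jointly weakly continuous, and convex and subdifferentiable in its second variable. We give a short, self-contained proof of both theorems, with the same assumptions on the bifunction and slightly weaker ones on the parameters. The proof needs no preliminary bound on the iterates, no division into cases, no lemma of Maingé type and no convexity of the solution set. An application to strict pseudo-contractions is included.

*Keywords.* Equilibrium problem; pseudomonotone bifunction; extragradient method; minimum-norm solution.

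## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. The equilibrium problem [1] for a bifunction $f:C\times C\to\mathbb R$ asks for a point of
$$EP(f,C)=\{q\in C: f(q,z)\ge 0,\ \forall z\in C\}.$$

In 2008, Tran et al. [2] treated pseudomonotone problems in $\mathbb R^n$ by repeating the extragradient step, which takes $x\in C$ and $\lambda>0$ to
$$
\begin{cases}
y=\operatorname{argmin}\{\lambda f(x,z)+\frac12\|z-x\|^2: z\in C\},\\
t=\operatorname{argmin}\{\lambda f(y,z)+\frac12\|z-x\|^2: z\in C\}.
\end{cases}\tag{1.1}
$$
Anh [3] later combined this step with Halpern's anchoring [4] in Hilbert space.

In 2019, Wang et al. [5] computed $y_n,t_n$ from $x_n$ by (1.1) and set
$$x_{n+1}=P_C[\alpha_n(1-\gamma_n)x_n+(1-\alpha_n)t_n].$$
Their main result [5, Theorem 3.1] is that, under the conditions recalled below, $\{x_n\}$ converges strongly to the solution $x^*$ of least norm. After quoting an estimate for the step (1.1), their proof does three things:

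1. It bounds the iterates.
2. It derives a recursion containing $\langle -x^*,x_n-x^*\rangle$, and controls this term by the variational characterization of the projection onto the convex set $EP(f,C)$.
3. It separates two cases, according to whether $\|x_n-x^*\|$ is eventually nonincreasing, and applies the lemmas of Xu [6] and Maingé [7].

Shorter presentations are known for iterations of this kind. Saejung and Yotkaew [8] put the third task into a lemma on real sequences. Aoyama et al. [9] proved a general theorem on Halpern iterations, from which Aoyama [10] obtained short proofs of related results. In both approaches the analysis of non-monotone sequences moves into the quoted result. Recently, Barros et al. [11, Lemma 3.1] used another sequence lemma, proved by a level-crossing argument, for Halpern iterations in $\mathbb R^n$. The most economical approach known to us divides the residual by the anchoring weight and merges it with the inner product, so that Xu's lemma suffices. We recall this device from work on split problems, such as that of Yao et al. [12]. It avoids the third task but keeps the first two.

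In this paper all three are removed. The "non-convex combination" is a convex combination of $0$, $x_n$ and $t_n$. When its squared distance to $x^*$ is expanded, a negative multiple of $\|t_n\|^2$ appears, which is lost in the estimate [5, (3.2)]. Keeping it reduces the theorem to the inequality
$$\liminf_{n\to\infty}\Big(\|t_n\|^2+\frac{r_n}{\alpha_n\gamma_n}\Big)\ge\|x^*\|^2,$$
where $r_n$ is the residual of the step (1.1). Both summands are nonnegative. A bound on their sum along a subsequence therefore gives both a weak cluster point and a vanishing residual. That cluster point is a solution, so its norm is at least $\|x^*\|$.

Besides the division of the residual, we borrow from Tikhonov regularization the idea of comparing squared norms with $\|x^*\|^2$. For its use in continuous time, see Cominetti et al. [13] and Boţ and Chenchene [14]. Our contribution is to combine these two ideas so that the other steps become unnecessary.

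## 2. Preliminaries

As in [5], we impose the following conditions on $f$, where $\rightharpoonup$ denotes weak convergence.

**(A1)** $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$, for all $x,y\in C$.

**(A2)** There are $c_1,c_2>0$ such that, for all $x,y,z\in C$,
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.$$

**(A3)** $f(x,\cdot)$ is convex and subdifferentiable for every $x\in C$.

**(A4)** $f(x_n,y_n)\to f(x,y)$ whenever $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$ in $C$.

A real-valued, lower semicontinuous, strongly convex function on $C$ has exactly one minimizer, so (1.1) is well defined. We also use that bounded sequences have weakly convergent subsequences, that $C$ is weakly closed, and that the norm is weakly lower semicontinuous. These textbook facts [15] are the only results we quote.

For weights $s_i\ge0$ with sum $1$ and points $w_i,p\in H$, expanding the squares gives
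$$\Big\|\sum_i s_iw_i-p\Big\|^2=\sum_i s_i\|w_i-p\|^2-\sum_{i<j}s_is_j\|w_i-w_j\|^2.\tag{2.1}$$

Let $g:C\to\mathbb R$ be convex, let $x\in H$, and let $v$ minimize $\varphi=g+\|\cdot-x\|^2$ on $C$. For $z\in C$ and $0<s<1$, (2.1) gives
$$\varphi(v)\le\varphi((1-s)v+sz)\le(1-s)\varphi(v)+s\varphi(z)-s(1-s)\|v-z\|^2.$$
Subtracting $(1-s)\varphi(v)$, dividing by $s$ and letting $s\to0$, we get the familiar three-point inequality
$$g(v)+\|v-x\|^2+\|v-z\|^2\le g(z)+\|x-z\|^2,\quad\forall z\in C.\tag{2.2}$$
For $g=0$ it reads
$$\|P_Cx-z\|^2\le\|x-z\|^2-\|x-P_Cx\|^2,\quad\forall z\in C.\tag{2.3}$$

Fix $0<\delta_1\le\delta_2<\min\{\frac1{2c_1},\frac1{2c_2}\}$ and put $c=1-2\delta_2\max\{c_1,c_2\}>0$. The next lemma is the standard extragradient estimate [2, 3], written for an arbitrary point $z$.

**Lemma 2.1.** *Let $x\in C$ and $\lambda\in[\delta_1,\delta_2]$, and let $y,t$ be given by (1.1). Then, for all $z\in C$,*
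$$\|t-z\|^2+c\big(\|x-y\|^2+\|y-t\|^2\big)\le\|x-z\|^2+2\lambda f(y,z).$$

*Proof.* Applying (2.2) to the two problems in (1.1) gives
$$
\begin{aligned}
2\lambda f(x,y)+\|x-y\|^2+\|y-t\|^2&\le2\lambda f(x,t)+\|x-t\|^2,\\
2\lambda f(y,t)+\|x-t\|^2+\|t-z\|^2&\le2\lambda f(y,z)+\|x-z\|^2.
\end{aligned}
$$
Add these inequalities and bound $f(x,t)-f(x,y)-f(y,t)$ by (A2). □

## 3. Main results

In this section, (A1)–(A4) hold and $EP(f,C)\ne\emptyset$. By (A4), $EP(f,C)$ is weakly sequentially closed, so it has an element $x^*$ of least norm. Theorem 3.1 will apply to any such element. Hence $x^*$ is unique, and it is the point $P_{EP(f,C)}0$ of [5].

**Algorithm 3.1** ([5]).

*Initialization.* Fix $x_1\in C$, $\{\lambda_n\}\subset[\delta_1,\delta_2]$, $\{\alpha_n\}\subset(0,1)$ and $\{\gamma_n\}\subset(0,1]$. For $n=1,2,\dots$, perform the following steps.

*Step 1.* Obtain $y_n,t_n$ from (1.1) with $x=x_n$ and $\lambda=\lambda_n$.

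*Step 2.* Put $x_{n+1}=P_C[\alpha_n(1-\gamma_n)x_n+(1-\alpha_n)t_n]$.

**Remark 3.1.** The algorithms in [5] stop if $y_n=x_n$. In that event $t_n=x_n$ too, and Lemma 2.1 shows that $x_n$ is a solution. The convergence theorems of [5] concern runs that never stop, so omitting the test loses nothing.

**Lemma 3.1.** *Let $\{u_n\}$ be any sequence in $C$, and obtain $y_n,t_n$ from (1.1) with $x=u_n$ and $\lambda=\lambda_n\in[\delta_1,\delta_2]$. If $u_n-y_n\to0$ and $y_n-t_n\to0$, then $\liminf_{n}\|t_n\|\ge\|x^*\|$.*

*Proof.* We may suppose that $\ell=\liminf_n\|t_n\|$ is finite. Passing to a subsequence, we have $\|t_n\|\to\ell$ and $t_n\rightharpoonup q\in C$. Then $y_n\rightharpoonup q$ and $u_n-t_n\to0$. For every $z\in C$, (A4), Lemma 2.1 and $\lambda_n\ge\delta_1$ give
$$f(q,z)=\lim_{n\to\infty}f(y_n,z)\ge\lim_{n\to\infty}\frac{\|t_n-z\|^2-\|u_n-z\|^2}{2\lambda_n}=0.$$
Thus $q\in EP(f,C)$, and $\|x^*\|\le\|q\|\le\ell$. □

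**Theorem 3.1.** *Assume (A1)–(A4) and $EP(f,C)\neq\emptyset$. If $\alpha_n\to0$ and $\sum_n\alpha_n\gamma_n=\infty$, then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to $x^*$.*

*Proof.* Put
$$a_n=\|x_n-x^*\|^2,\qquad\tau_n=\alpha_n\gamma_n,\qquad r_n=c\big(\|x_n-y_n\|^2+\|y_n-t_n\|^2\big),\qquad e_n=\|t_n\|^2+\frac{r_n}{\tau_n}.$$
By (A1), $f(y_n,x^*)\le0$, so Lemma 2.1 gives $\|t_n-x^*\|^2\le a_n-r_n$. The point $x_{n+1}$ is the projection of the convex combination $\tau_n0+(\alpha_n-\tau_n)x_n+(1-\alpha_n)t_n$. Apply (2.3) and then (2.1), keeping from the last sum only the pair $0,t_n$:
$$
\begin{aligned}
a_{n+1}&\le\tau_n\|x^*\|^2+(\alpha_n-\tau_n)a_n+(1-\alpha_n)(a_n-r_n)-\tau_n(1-\alpha_n)\|t_n\|^2\\
&=(1-\tau_n)a_n+\tau_n\big[\|x^*\|^2-(1-\alpha_n)e_n\big].
\end{aligned}\tag{3.1}
$$

Along any subsequence on which $e_n$ is bounded, we have $r_n\le\tau_ne_n\to0$, so Lemma 3.1 applies to that subsequence. Since $e_n\ge\|t_n\|^2$, it follows that
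$$\liminf_{n\to\infty}e_n\ge\|x^*\|^2.\tag{3.2}$$

Let $\varepsilon>0$. By (3.2) and $\alpha_n\to0$, the bracket in (3.1) is at most $\varepsilon$ from some index $N$ on. Thus $a_{n+1}-\varepsilon\le(1-\tau_n)(a_n-\varepsilon)$ for $n\ge N$, and
$$a_{n+1}-\varepsilon\le(a_N-\varepsilon)\prod_{k=N}^n(1-\tau_k)\longrightarrow0,$$
because $\sum_k\tau_k=\infty$. As $\varepsilon$ is arbitrary, $a_n\to0$. □

The second method of [5] allows the iterates to leave $C$.

**Algorithm 3.2** ([5]).

*Initialization.* Fix $x_1\in H$ and $\{\beta_n\}\subset(0,1]$, and take $\lambda_n,\alpha_n,\gamma_n$ as in Algorithm 3.1. For $n=1,2,\dots$, perform the following steps.

*Step 1.* Obtain $y_n,t_n$ from (1.1) with $x=u_n:=P_Cx_n$ and $\lambda=\lambda_n$.

*Step 2.* Put $v_n=\beta_nt_n+(1-\beta_n)x_n$ and $x_{n+1}=\alpha_n(1-\gamma_n)x_n+(1-\alpha_n)v_n$.

**Theorem 3.2.** *Assume (A1)–(A4) and $EP(f,C)\neq\emptyset$. If $\alpha_n\to0$, $\sum_n\alpha_n\gamma_n=\infty$ and $\liminf_n\beta_n>0$, then the sequence $\{x_n\}$ of Algorithm 3.2 converges strongly to $x^*$.*

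*Proof.* Define $a_n$ and $\tau_n$ as before, and now put
$$r_n=\beta_n\big(\|x_n-u_n\|^2+c\|u_n-y_n\|^2+c\|y_n-t_n\|^2\big),\qquad e_n=\|v_n\|^2+\frac{r_n}{\tau_n}.$$
Lemma 2.1, (A1) and (2.3) give $\|t_n-x^*\|^2\le a_n-r_n/\beta_n$. By (2.1), $\|v_n-x^*\|^2\le a_n-r_n$. Applying (2.1) to $x_{n+1}=\tau_n0+(\alpha_n-\tau_n)x_n+(1-\alpha_n)v_n$ therefore gives (3.1) with $v_n$ in place of $t_n$.

Along any subsequence on which $e_n$ is bounded, $r_n\to0$. Since $\liminf_n\beta_n>0$, the differences $x_n-u_n$, $u_n-y_n$ and $y_n-t_n$ tend to $0$ along it, and so does $v_n-t_n=(1-\beta_n)(x_n-t_n)$. Lemma 3.1 again yields (3.2). The last paragraph of the preceding proof now applies unchanged. □

**Remark 3.2.** In [5] it is assumed that $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $0<\gamma\le\gamma_n<1$, and for the second method also that $\liminf_n\beta_n(1-\beta_n)>0$. These conditions imply ours. Thus Theorems 3.1 and 3.2 of [5] are proved in full.

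**Remark 3.3.** Apart from the solvability of (1.1), condition (A4) was used only for the existence of $x^*$ and in Lemma 3.1. In both places the following consequence of it is enough:

**(W)** If $y_n\in C$, $y_n\rightharpoonup q$ and $\liminf_nf(y_n,z)\ge0$ for every $z\in C$, then $q\in EP(f,C)$.

## 4. Applications

As in [5], we specialize to fixed points. Let $T:C\to C$, $F=I-T$ and $0\le\kappa<1$. The mapping $T$ is a $\kappa$-strict pseudo-contraction if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|Fx-Fy\|^2,\quad\forall x,y\in C.$$
Expanding the left side turns this into
$$\langle Fx-Fy,x-y\rangle\ge\frac{1-\kappa}2\|Fx-Fy\|^2.\tag{4.1}$$

**Theorem 4.1.** *Let $T:C\to C$ be a $\kappa$-strict pseudo-contraction that has a fixed point. Let $f(x,y)=\langle Fx,y-x\rangle$ and $0<\delta_1\le\delta_2<\frac{1-\kappa}2$. Under the conditions on $\alpha_n,\gamma_n,\beta_n$ in Theorems 3.1 and 3.2 respectively, Algorithms 3.1 and 3.2 converge strongly to the fixed point of $T$ of least norm.*

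*Proof.* Since $f(x,Tx)=-\|Fx\|^2$, the set $EP(f,C)$ is the fixed point set of $T$. The function $f(x,\cdot)$ is continuous and affine, so (A3) holds and (1.1) is well defined. By (4.1), $F$ is monotone and $\frac2{1-\kappa}$-Lipschitz. This gives (A1). It also gives (A2) with $c_1=c_2=\frac1{1-\kappa}$, because
$$f(x,z)-f(x,y)-f(y,z)=\langle Fx-Fy,z-y\rangle.$$

By Remark 3.3 it remains to check (W), which we do by Minty's classical argument. Let $y_n$ and $q$ be as in (W). Monotonicity gives $\langle Fz,z-y_n\rangle\ge f(y_n,z)$, so $\langle Fz,z-q\rangle\ge0$ for all $z\in C$. Taking $z=q-sFq\in C$ with $0<s<1$, we get $\langle F(q-sFq),Fq\rangle\le0$. Letting $s\to0$ shows that $Fq=0$. □

**Remark 4.1.** Theorem 4.1 does not require the weak continuity of $T$ assumed in [5, Section 4]. Its step-size range is smaller than the range $\delta_2<\frac{3-2\kappa}{4(1-\kappa)}$ printed there, but that range is too large. For example, take $C=H=\mathbb R$, $Tx=-3x$ and $\kappa=\frac12$. The printed range allows $\lambda_n=\frac12$. Algorithm 3.1 then gives $t_n=3x_n$, and it diverges whenever $x_1\ne0$ and $\alpha_n\to0$. This does not affect Section 3 of [5].

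## 5. Conclusion

Under (A1)–(A4) and the stated conditions on the parameters, both methods of [5] converge strongly to the minimum-norm solution whenever a solution exists. Beyond the standard extragradient estimate, the proof consists of the recursion (3.1) and the lower bound (3.2). The only properties of $x^*$ that it uses are that $x^*$ is a solution and that no solution has smaller norm.
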